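\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\MDI}{\mathrm{MDI}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\oF}{\overline F}
\newcommand{\oG}{\overline G}

\title{Analyzing CART with a Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression tree grown by Classification and Regression Trees (CART)
methodology cuts each node where the variance of the response falls the most.
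Klusowski proved that, for population-level splits, each side of a terminal node
has probability exponentially small in a weighted mean decrease in impurity
(MDI), and he bounded the weights from below using the slope of the partial
dependence function. We give a short, self-contained proof of both statements
with the same constants. After a rescaling, the candidate splits of a node trace
a curve in the unit disc, and the optimal split is a point where the curve meets
the circle. The first statement follows because the curve is tangent to the
circle there. The second says exactly that its curvature there is at least one.
\end{abstract}

\section{Introduction}

A decision tree predicts by averaging over its terminal nodes, so its bias
depends on how small those nodes are. For CART \citep{breiman1984} this is not
evident, since an optimal split may remove only a sliver of its parent node. The
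main theorem of Klusowski \citep[Theorem 1]{klusowski2019} answers two questions
about this.

\begin{itemize}
\item How quickly does a node shrink along a variable as weighted impurity
reductions accumulate on that variable?
\item How small can the weights be when the model is smooth?
\end{itemize}

The proof in \citep[Section 11]{klusowski2019} differentiates the splitting
criterion, which is a quotient, turns the first-order condition into a fixed
point equation, and solves a quadratic for the daughter probabilities
(Theorem~7 there). It then computes the second derivative of the quotient and
simplifies it with the first-order condition (Lemma~3), and finally combines the
two results (Theorem~9). We replace these three steps by one change of
coordinates, in which optimality of the split reads $u^2+y^2\le 1$. The
splitting criterion is never differentiated, and we never solve for the split.
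The coordinates also explain the form of the theorem: each term of the MDI is
$1/(1+y'^2)$, and the exponent $2/3$ in the bound on the weights comes from the
curvature formula $|y''|/(1+y'^2)^{3/2}$. The last step, multiplying along a
branch of the tree, is the same as in \citep{klusowski2019}.

We know of no other proof of the whole theorem, but optimality conditions for a
single split have been derived several times. The first-order argument reappears
for uniform inputs in \citep[Theorem 2]{klusowski2020}. Earlier, Banerjee and
McKeague \citep[Section 2]{banerjee2007}, continuing work of B\"uhlmann and Yu
\citep{buhlmann2002}, treated a split as a least squares problem in three
parameters. Their normal equations say that the regression function at the split
lies midway between the daughter means (see also \citep{wang2025}), which is
equivalent to our tangency condition. Nonnegativity of the second-order constant
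$b$ in their Theorem~2.1 is, after some algebra, our curvature condition. They
assume a unique optimal split, with a smooth regression function and a smooth
positive density near it. We use none of these results.

The geometric ingredients are also old. Morimoto, Ishii and Morishita
\citep{morimoto1997} represent a split by a point in the plane, recording a count
and a sum of responses, and F\"urnkranz and Flach \citep{furnkranz2003} compare
criteria through their level curves. The bound on the curvature of a plane curve
at its farthest point from the origin is a textbook fact
\citep[Chapter 1]{docarmo1976}, which we reprove in two lines. Our contribution
is the observation that Klusowski's theorem reduces to this picture.

Throughout, $(\bX,Y)$ is a random pair with $\E[Y^2]<\infty$, where
$\bX=(X_1,\dots,X_d)$ has a density $p_{\bX}$ on $[0,1]^d$. The regression
function is $f(\bx)=\E[Y\mid \bX=\bx]$.

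\section{Organization}

Section~\ref{sec:prelim} describes how the tree is grown, and
Section~\ref{sec:mdi} defines the quantities that enter the bound. The theorem
is stated in Section~\ref{sec:results}, together with two examples.
Section~\ref{sec:proofs} contains the complete proof.

\section{Preliminaries}\label{sec:prelim}

We keep the notation of \citep{klusowski2019}. A \emph{node} is a box
$\bt=\prod_j I_j(\bt)$ of positive probability, and its sides
$I_j(\bt)=[a_j(\bt),b_j(\bt)]$ are its \emph{subnodes}. Given $\bX\in\bt$, the
variable $X_j$ has distribution function $P_j(s|\bt)$ and density $p_j(s|\bt)$.
A split at $s\in(a_j(\bt),b_j(\bt))$ creates the daughters
$\bt_L=\{\bx\in\bt:x_j\le s\}$ and $\bt_R=\bt\setminus\bt_L$, and decreases the
impurity by
\begin{align*}
\Delta(j,s;\bt)=\Var[Y\mid\bX\in\bt]&-P_j(s|\bt)\Var[Y\mid\bX\in\bt_L]\\
&-(1-P_j(s|\bt))\Var[Y\mid\bX\in\bt_R].
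\end{align*}
Starting from $[0,1]^d$, each internal node $\bt$ is split along a variable with
index $j_{\bt}$, at any maximizer $s^*$ of $\Delta(j_{\bt},\cdot\,;\bt)$. The
rules for choosing $j_{\bt}$ and for stopping will play no role.

\section{Data-analytic quantities}\label{sec:mdi}

\subsection{Partial dependence functions}

The conditional partial dependence function and its centered version are
\[
\oF_j(s;\bt)=\E[Y\mid\bX\in\bt,\;X_j=s],\qquad
\oG_j(s;\bt)=\oF_j(s;\bt)-\E[Y\mid\bX\in\bt].
\]
The law of $(\bX,Y)$ determines these only almost everywhere, whereas the theorem
evaluates $|\oG_j|$ at the single point $s^*$. We fix that value by local
averaging:
\begin{equation}\label{eq:value}
|\oG_j(s^*;\bt)|=\limsup_{s\to s^*}
\left|\frac{\int_{s^*}^{s}\oG_j(r;\bt)\,p_j(r|\bt)\,dr}
{P_j(s|\bt)-P_j(s^*|\bt)}\right|.
\end{equation}
(The denominator is nonzero under Assumption~\ref{ass:density} below.) This is
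the ordinary value whenever $\oF_j(\cdot\,;\bt)$ is continuous at $s^*$. It is
also the ordinary value whenever the numerator and denominator have derivatives
$\oG_jp_j$ and $p_j>0$ at $s^*$, which the proof in \citep{klusowski2019} takes
for granted. Thus \eqref{eq:value} changes nothing in the cases that proof
covers, and it lets us avoid adding a regularity hypothesis.
Example~\ref{ex:jump} shows that some such convention is necessary at a jump.

\subsection{Variable importance measures}

The conditional importance of $X_j$ for a terminal node $\bt$ is
\begin{equation}\label{eq:mdi}
\MDI(X_j;\bt)=\sum_{\bt'\supset\bt,\;j_{\bt'}=j}w(j,s^*;\bt')\,\Delta(j,s^*;\bt'),
\end{equation}
where $\bt'$ ranges over the ancestors of $\bt$ that were split along $X_j$, the
point $s^*$ is the split of $\bt'$, and
\begin{equation}\label{eq:w}
w(j,s^*;\bt')=\frac{1}{|\oG_j(s^*;\bt')|^2+\Delta(j,s^*;\bt')}\in[0,\infty].
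\end{equation}
As in \citep{klusowski2019}, a term with $\Delta(j,s^*;\bt')=0$ counts as zero.

\section{Summary of results}\label{sec:results}

\subsection{Distributional assumptions}

The two hypotheses are those of \citep{klusowski2019}.

\begin{assumption}\label{ass:density}
Every $P_j(\cdot|\bt)$ is strictly increasing on $I_j(\bt)$.
\end{assumption}

\begin{assumption}\label{ass:indep}
There is an $\eta\in(0,1]$ such that, for all $j$, $\bt$ and $s$,
\begin{align*}
\Prob[X_j\le s\mid X_j\in I_j(\bt)]&\ge\eta\,P_j(s|\bt),\\
\Prob[X_j> s\mid X_j\in I_j(\bt)]&\ge\eta\,(1-P_j(s|\bt)).
\end{align*}
\end{assumption}

\subsection{Probability content of terminal subnodes}

\begin{theorem}[{Klusowski \citep[Theorem 1]{klusowski2019}}]\label{thm:main}
Under Assumptions~\ref{ass:density} and~\ref{ass:indep}, every terminal node
$\bt$ and every $j$ satisfy
\begin{equation}\label{eq:size}
\Prob[a_j(\bt)\le X_j\le b_j(\bt)]\le
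\exp\Big\{-\frac{\eta}{4}\MDI(X_j;\bt)\Big\}.
\end{equation}
If, in addition, $f$ and $p_{\bX}$ are continuously differentiable, then the
weights in \eqref{eq:mdi} satisfy
\begin{equation}\label{eq:weight}
w(j,s^*;\bt')\ge
\bigg(\frac{2p_j(s^*|\bt')}{|\oF_j'(s^*;\bt')|\,\Delta(j,s^*;\bt')}\bigg)^{2/3},
\end{equation}
where the right side is read as zero if $p_j(s^*|\bt')=0$.
\end{theorem}

\subsection{Examples}

The proof does not depend on the following examples. In both, $d=1$, the input
is uniform (so $\eta=1$), the noise is independent standard normal, and only the
root is split.

\begin{example}[Equality in \eqref{eq:weight}]\label{ex:sharp}
Let $f(x)=(2x-1)+2(2x-1)^3$. With $u=2s-1$, formula \eqref{eq:delta} below gives
\[
\Delta(1,s;[0,1])=(1-u^2)(1+u^2/2)^2=1-\tfrac34u^4-\tfrac14u^6 .
\]
Hence $s^*=1/2$, where $\Delta=1$, $\oG=0$ and $\oF'=2$. Both sides of
\eqref{eq:weight} equal one, so its constant cannot be improved.
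\end{example}

\begin{example}[A jump at the split]\label{ex:jump}
Let $f$ be the indicator of $[1/10,1]$. Then $s^*=1/10$ and $\Delta=9/100$. If we
used $f(s^*)-\E[Y]=1/10$ as the value of $\oG(s^*)$, the MDI would be $9/10$, and
\eqref{eq:size} would fail for the right daughter, since $9/10>e^{-9/40}$.
Convention \eqref{eq:value} gives $|\oG(s^*)|=9/10$, an MDI of $1/10$, and the
true inequality $9/10\le e^{-1/40}$.
\end{example}

\section{Proofs and additional results}\label{sec:proofs}

We begin with the fact about plane curves.

\begin{lemma}\label{lmm:disc}
Let $y$ be a continuous function on $(-1,1)$ such that $u^2+y(u)^2\le1$ for all
$u$, with equality at $u_*$. Put $y_*=y(u_*)$ and
$m=\limsup_{u\to u_*}|y(u)-y_*|/|u-u_*|$. Then
\begin{itemize}
\item[(a)] $y_*^2\ge 1/(1+m^2)$;
\item[(b)] $|y''(u_*)|\ge(1+m^2)^{3/2}$, if $y$ is twice differentiable at $u_*$.
\end{itemize}
\end{lemma}

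\begin{proof}
(a) Assume $m<\infty$, since otherwise the claim is trivial. For $|u|>|u_*|$ we
have $0<u^2-u_*^2\le y_*^2-y(u)^2$. Dividing by $|u-u_*|$ and letting $u\to u_*$
gives $|u_*|\le m|y_*|$. Hence $1=u_*^2+y_*^2\le(1+m^2)y_*^2$.

(b) The function $u^2+y^2$ is maximal at $u_*$, so at that point
\[
u+yy'=0\qquad\text{and}\qquad 1+y'^2+yy''\le0 .
\]
The equation gives $1=u_*^2+y_*^2=(1+m^2)y_*^2$. The inequality then gives
$|y''(u_*)|\ge(1+m^2)/|y_*|=(1+m^2)^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an ancestor $\bt'$ of $\bt$ that is split along $X_j$. Drop $j$ and $\bt'$
from the notation, and write $\Delta^*=\Delta(s^*)$.

\emph{The curve.} Let $\Xi(s)=\int_a^s\oG\,dP$. For a split at $s$, the daughter
means differ from the parent mean by $\Xi/P$ and $-\Xi/(1-P)$. By the law of
total variance,
\begin{equation}\label{eq:delta}
\Delta(s)=\frac{\Xi(s)^2}{P(s)}+\frac{\Xi(s)^2}{1-P(s)}
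=\frac{\Xi(s)^2}{P(s)(1-P(s))}.
\end{equation}
If $\Delta^*=0$, then $\Xi\equiv0$ and $w=\infty$, so \eqref{eq:weight} is
trivial and $\bt'$ contributes nothing to the MDI. Otherwise set
\[
u=2P(s)-1,\qquad y=\frac{2\,\Xi(s)}{\sqrt{\Delta^*}} .
\]
By Assumption~\ref{ass:density}, $s\mapsto u$ is a homeomorphism of $(a,b)$ onto
$(-1,1)$, so $y$ is a continuous function of $u$. Since $1-u^2=4P(1-P)$, formula
\eqref{eq:delta} becomes
\[
y^2=(1-u^2)\,\frac{\Delta(s)}{\Delta^*}\le 1-u^2,
\qquad\text{with equality at }s=s^*.
\]
Thus Lemma~\ref{lmm:disc} applies. By \eqref{eq:value} we have
$m=|\oG(s^*)|/\sqrt{\Delta^*}$, that is, $1/(1+m^2)=w\Delta^*$.

\emph{The slope gives \eqref{eq:size}.} Part (a) says that
$4P(s^*)(1-P(s^*))\ge w\Delta^*$. So each daughter of $\bt'$ has conditional
probability at least $w\Delta^*/4$. Let $\bt''$ be the daughter containing $\bt$.
Assumption~\ref{ass:indep}, applied to the other daughter, yields
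\[
\frac{\Prob[X_j\in I_j(\bt'')]}{\Prob[X_j\in I_j(\bt')]}
\le1-\frac{\eta}{4}w\Delta^*\le\exp\Big\{-\frac{\eta}{4}w\Delta^*\Big\}.
\]
At ancestors that contribute nothing to $\MDI(X_j;\bt)$, this ratio is at most
one. Multiplying the ratios from the root down to $\bt$ proves \eqref{eq:size}.

\emph{The curvature gives \eqref{eq:weight}.} We may assume $p(s^*)>0$. Up to a
constant factor, $p$ and $p\oF$ are the integrals of $p_{\bX}$ and $fp_{\bX}$
over the other coordinates of $\bt'$. Hence $p$ and $\oF$ are continuously
differentiable near $s^*$. There $du/ds=2p>0$, so $y'=\oG/\sqrt{\Delta^*}$ and
$y''=\oF'/(2p\sqrt{\Delta^*})$. Part (b) now reads
\[
\frac{|\oF'(s^*)|}{2p(s^*)\sqrt{\Delta^*}}\ge(w\Delta^*)^{-3/2},
\]
which is \eqref{eq:weight}.
\end{proof}

\begin{remark}
The exact formula for the split in \citep[Theorem 7]{klusowski2019} was not
needed, but it can be read off the same picture. If $\Delta^*>0$ and $\oF$ is
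continuous at $s^*$, then $y$ is differentiable at $u_*$. The tangency condition
$u+yy'=0$ gives $u_*^2=m^2/(1+m^2)$, that is,
\[
(2P(s^*)-1)^2=\frac{|\oG(s^*)|^2}{|\oG(s^*)|^2+\Delta^*}.
\]
Because slopes are taken with respect to probability, this argument remains valid
when the density vanishes at $s^*$.
\end{remark}

\end{document}
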